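# Inciting slow slip in generalized Burridge–Knopoff models with bounded softening: one well, one bit per cycle, any known delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Burridge–Knopoff (GBK) models are networks of $n$ frictional blocks that release elastic energy in fast avalanches. Stefanou (2020) proposed to replace these avalanches by slow slip through feedback on the fluid pressure. His controller has one unconstrained input per block and measures the whole state continuously.

We show that a single well and one bit of information per control cycle suffice, for every known bound $h$ on the measurement delay. We assume Coulomb friction with bounded softening, a monotone pressure response with finite mean lag, a system initially at rest, and a driver plate that is sufficiently slow. Only bounds on the parameters are used. For every small $\varepsilon$, the slip-rate and the pressure rate remain $O(\varepsilon)$ at all times, and the effective normal force remains positive and bounded. An equilibrium with a prescribed safety margin is reached in time $O(n(1+h)/\varepsilon)$. For spring networks the constants do not depend on $n$. Moreover, when $\varepsilon$ is small compared with $1/n$, this worst-case time is optimal in order among deterministic one-well controllers, even if they measure the whole delayed state exactly.

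With several wells and the plate at rest, the same law drives a forward-loaded spring network along a prescribed monotone slip path, as long as the driven blocks are sufficiently loaded.

## 1 Introduction

A GBK model is an assembly of masses that rest on a rough surface and are tied elastically to one another and to a slowly moving plate (Burridge & Knopoff, 1967). Because friction weakens during sliding, the stored energy is released in sudden events. The model is a standard qualitative analog of a seismic fault.

Friction depends on fluid pressure, which can therefore serve as an input. After treating a single block (Stefanou, 2019), Stefanou (2020) gave a Riccati-based state feedback for the robust stabilization of GBK models, with integral action for driving them to a new position. He listed the sampling rate of the observations and the absence of bounds on the pressure and its rate among the limitations of the approach.

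Later work went further in several directions. Stefanou and Tzortzopoulos (2022) allowed uncertain elasticity. Gutiérrez-Oribio et al. (2023a, 2023b) obtained robust tracking for a reduced model and for a wave equation. The closest result is that of Gutiérrez-Oribio et al. (2024), who used passivity to obtain stabilization and regulation with fewer inputs than blocks and with actuator dynamics. To our knowledge, none of these guarantees covers an arbitrarily long measurement delay under an arbitrarily small bound on the pressure rate.

Such a guarantee is not to be expected from general theory. For differential equations with an unknown Lipschitz right-hand side, sampled feedback fails once the sampling period is too long (Xue & Guo, 2002). The objective of this work is to show that no such threshold exists for GBK models with bounded softening, and to determine what a delay $h$ costs. Under the hypotheses of Section 2, we prove the following.

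1. Starting from rest, under a slow enough plate, one well and one delayed bit per cycle keep all slip-rates of order $\varepsilon$. They unload the system in a time of order $n(1+h)/\varepsilon$ (Theorem 1).
2. With $m$ wells and the plate at rest, the average slips of $m$ zones of a forward-loaded spring network follow a monotone path, unless a driven zone becomes too weakly loaded to move (Theorem 3).
3. For $\varepsilon$ small compared with $1/n$, no deterministic one-well controller with the same rate bounds improves the order $n(1+h)/\varepsilon$ in the worst case (Theorem 4).

Our controller moves the system from one stuck state to the next. This idea is known from pulse control of machines with friction, where the input is a driving force (Yang & Tomizuka, 1988; van de Wouw & Leine, 2012). Approaching failure and then backing off also underlies post-peak testing of rock (Wawersik & Fairhurst, 1970) and traffic-light protocols (Bommer et al., 2006). Here the back-off is applied after every trial, before the measurement arrives. The instability thus grows only for a time independent of $h$.

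Section 2 describes the model. Section 3 gives the control law and the results, and Section 4 discusses their scope. All proofs are in the Appendices.

## 2 Theoretical model

### 2.1 Dynamics

As in Stefanou (2020), we use dimensionless variables and unit masses. The slips $u\in\mathbb R^n$ and slip-rates $v$ obey

$$
\dot u=v,\qquad \dot v=\tau-Dv-F,\qquad \tau=Kw,\qquad \dot w=v_\infty\mathbf 1-v,\qquad u(0)=0. \tag{1}
$$

Here $v_\infty\ge0$ is the velocity of the plate, $\tau$ the driving force, $w$ the slip deficit and $F$ the friction. Prestress is contained in $w(0)$. The elastic energy is $U=\frac12w^TKw$. Throughout, $|\cdot|$ is the maximum norm, and inequalities between vectors are componentwise.

**(H1)** The matrix $K$ is symmetric, with eigenvalues at least $\kappa>0$. The absolute row sums of $K$ and $D$ are at most $L$.

We call the system a *spring network* if, in addition, $K_{ij}\le0$ for $i\ne j$ and $\sum_jK_{ij}\ge\kappa$ for every $i$. This is the case for blocks joined by springs along any graph, each attached to the plate by a spring of stiffness at least $\kappa$.

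### 2.2 Friction and instabilities

Friction follows Coulomb's law,

$$
F_i\in\mu_i\sigma_i\,\mathrm{Sgn}(v_i),\qquad \mathrm{Sgn}(0)=[-1,1], \tag{2}
$$

where $\sigma_i$ is the effective normal force. The coefficient $\mu_i$ may depend on the whole history of the motion.

**(H2)** Along every motion, $\mu_i$ is measurable, $0<\mu_-\le\mu_i\le\mu_+$, and

$$
\mu_i(t)\ge\mu_i(s)-L\Big(\int_s^t|v_i|+|v_i(s)|+|v_i(t)|\Big)\qquad\text{for } s\le t .
$$

Only softening is limited. The hypothesis covers heterogeneous Lipschitz laws $\mu_i(u_i,v_i)$, as well as the instantaneous healing between events used in Stefanou's simulations. The softening may greatly exceed the stiffness and the damping, and the friction drop need not be small.

A solution has absolutely continuous $v$ and satisfies (1)–(2) almost everywhere. Our results hold for every solution.

### 2.3 Input and measurements

The blocks are divided into $m$ zones, each served by one well. The command $q_j$ of well $j$ is a pressure decrease, so that $q_j>0$ strengthens the contacts. For block $i$ in zone $j$,

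$$
\sigma_i=N_i+\gamma_ip_i,\qquad p_i(t)=\int_{[0,\infty)}q_j(t-s)\,\pi_i(ds). \tag{3}
$$

**(H3)** Each $\pi_i$ is a probability measure with mean at most $\theta$, and $0<\gamma\le\gamma_i\le1$. For given $a,\sigma_0>0$, the natural normal forces satisfy $\gamma_ia+2\sigma_0\le N_i\le\bar N$.

Stefanou's input corresponds to $m=n$, $\gamma_i=1$ and $\pi_i$ concentrated at zero. Hypothesis (H3) also allows dead times, first-order lags and diffusive responses with finite mean lag. These may differ from block to block.

We call $\kappa,L,\mu_\pm,\gamma,\theta,a,\sigma_0,\bar N$ the *data*. The controller knows the data, but not $K$, $D$, $\mu_i$, $N_i$, $\gamma_i$, $\pi_i$ or the state of stress.

The system *starts from rest* if $q=0$ for $t<0$, $v(0)=0$ and $|\tau_i(0)|\le\mu_i(0)N_i$ for all $i$. Equality is allowed, so an avalanche may be imminent. A set of blocks at rest is *locked* if each of them satisfies

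$$
|\tau_i|\le\mu_i(N_i-\gamma_ia). \tag{4}
$$

A locked system stays at rest without control, and withstands a change of load of up to $\mu_-\gamma a$ on every block.

Once per cycle a sensor returns a bit $\beta$, with a threshold $\delta\varepsilon$ fixed below:

- $\beta=1$ if some block has been displaced by more than $\delta\varepsilon$ during the cycle;
- $\beta=0$ if the moduli of the displacements of all blocks sum to less than $\delta\varepsilon/2$;
- either value is permitted otherwise.

The bit reaches the controller with a delay of at most $h$, where $h$ is known.

## 3 Controlling GBK systems with delayed information

### 3.1 Control law

Set $T_1=2\theta+1$, $T_2=4\theta+1$, $T_3=4\theta+2$ and $b=8m+12$. Appendix A gives explicit constants $A,\delta,\bar q,T_0$, independent of $\varepsilon$ and $h$. Cycles have length $T=T_0+2h$ and begin at the times $t_k=kT$.

Each well has a *level* $\ell_j\in[-a,\bar q]$, initially zero. In each cycle one well is *active*. Measured from $t_k$, the cycle has three phases.

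1. **Probe**, on $[0,T_1)$. The active well applies $\ell_j-b\varepsilon$. The others apply $\ell_j$.
2. **Clamp**, on $[T_1,T/2)$. Every well applies $\ell_j+A\varepsilon$. The bit refers to the displacement over $[0,T_3]$, and so arrives before time $T/2$.
3. **Wait**, on $[T/2,T)$. Every well applies its new level

$$
\ell_j'=\begin{cases}
\min\{\ell_j+A\varepsilon,\ \bar q\} & \text{if }\beta=1,\\
\max\{\ell_j-4m\varepsilon,\ -a\} & \text{if }\beta=0\text{ and }j\text{ is active},\\
\min\{\ell_j+4\varepsilon,\ \bar q\} & \text{if }\beta=0\text{ and }j\text{ is inactive}.
\end{cases} \tag{5}
$$

The blocks will be shown to be at rest on $[T_3,T]$. The reading may therefore be taken later than $T_3$, and $h$ can include a sampling period as well as a transmission delay.

### 3.2 Stabilization and unloading with one well

**Theorem 1.** *Assume (H1)–(H3) with $m=1$, and let the system start from rest. There are constants $\bar\varepsilon,c,C>0$ depending only on the data and $n$, and only on the data for spring networks, with the following property. Let*

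$$
h\ge0,\qquad 0<\varepsilon\le\bar\varepsilon,\qquad 0\le v_\infty\le\frac{c\,\varepsilon}{n(1+h)} .
$$

*Then every solution under the law of Section 3.1 satisfies:*

*(a) For all $t\ge0$ we have $|v|\le C\varepsilon$, $|q|\le C$ and $\sigma_0\le\sigma_i\le C$. The jumps of $q$ are at most $C\varepsilon$ and at least one time unit apart.*

*(b) Every time interval of length $Cn(1+h)/\varepsilon$ contains a time $t_k$ at which the level equals $-a$ and the whole system is locked. Moreover, $|u(t)-v_\infty t\mathbf 1|\le C$ for all $t\ge 0$.*

*(c) If $v_\infty=0$, the elastic energy never increases. Once the level equals $-a$, the cycles may be stopped. The system then stays at rest and locked under any command $q\ge-a$, in particular under a gradual return to $q=0$.*

**Bounded pressure rate.** Send to the well the average of $q$ over the last time unit. By (a), this signal and all the $\sigma_i$ are $C\varepsilon$-Lipschitz. Averaging amounts to convolving each $\pi_i$ with the uniform law on $[0,1]$. Hence Theorem 1, applied with $\theta+\frac12$ in place of $\theta$, holds with pressure rates at most $C\varepsilon$. The same applies to Theorem 3 below.

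If an avalanche is already under way, it can first be arrested without measurements.

**Proposition 2.** *Assume (H1)–(H3), $m=1$, $v_\infty=0$, $q=0$ for $t<0$, and $v^TDv\ge0$ for all $v$. For every $E_0$ there is a $Q$, depending only on the data and $E_0$, such that raising $q$ monotonically to $Q$ and holding it stops, in finite time, every motion with initial energy $\frac12v^Tv+U\le E_0$. After a further finite wait, the conclusions of Theorem 1 hold with time and slip counted from that moment, initial level $Q$, and constants that also depend on $E_0$.*

### 3.3 Driving the system along a prescribed path

Let $z_j$ be the average slip in zone $j$. The cases $m=n$ and $m=1$ correspond to Stefanou's two strategies, which prescribe every slip and the average slip respectively. The controller now also reads $z$ once per cycle, with the same delay. It chooses the active well as described in Appendix D.

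**Theorem 3.** *Consider a spring network satisfying (H1)–(H3) that starts from rest, with $v_\infty=0$ and $\tau(0)\ge0$. Let $r:[0,1]\to\mathbb R^m$ be continuous and nondecreasing, with $r(0)=0$, and put $R=|r(1)|$. There are $\bar\varepsilon,C>0$, depending only on the data and $m$, such that the following holds for all $h\ge0$ and $0<\varepsilon\le\bar\varepsilon$.*

*The bounds of Theorem 1(a) are satisfied, and $z(t)$ stays within $C\varepsilon$ of the path. Within a time $Cn(1+h)(1+R)/\varepsilon$ the system comes to permanent rest, and either*

*(i) $|z-r(1)|\le C\varepsilon$, or*

*(ii) the zone being driven is locked.*

*Suppose moreover that $m=n$ and*

$$
\tau_i(0)-(Kr(s))_i>\mu_+(N_i-\gamma_ia)\qquad\text{for all } i \text{ and } s. \tag{6}
$$

*Then (ii) does not occur for small $\varepsilon$, and successive runs with $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ achieve $u(t)\to r(1)$ and $v(t)\to0$.*

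Condition (6) says that the permitted overpressure $a$ is enough to make each block slide at each point of the path.

### 3.4 The cost of delay

To show that the time in Theorem 1 is of the right order, consider the following family. Take $K=D=I$, $v_\infty=0$, $\tau_i=12-u_i$, $N_i=5$, $a=2$ and $\sigma_0=1$. One well acts instantly, so that $\sigma_i=\sigma=5+q$. For $u_i\ge0$ the friction coefficient is

$$
\mu_i(u_i)=1+\alpha_i(1-u_i)^+-\min\{(u_i-x_i)^+,\tfrac12\},\qquad 1+\alpha_i=\frac{12}{4+i/n}, \tag{7}
$$

and it is constant for $u_i\le0$. The parameters $x_i\in[1,\infty]$ locate a second weakening and are unknown. These are slip-weakening spring networks that start from rest and satisfy (H1)–(H3) with data independent of $n$.

**Theorem 4.** *Fix $\bar\sigma\ge5$, put $C_0=7+2\bar\sigma$, and let $0<\varepsilon<1/(4C_0n)$. Consider any deterministic controller that computes $\sigma(t)$ from the exact motion of all blocks up to time $t-h$. Suppose that, for every member of the family (7) and at all times,*

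$$
|v|\le\varepsilon,\qquad 1\le\sigma\le\bar\sigma,\qquad \sigma\text{ is }\varepsilon\text{-Lipschitz}.
$$

*Then the member with all $x_i=\infty$ is not locked before the time $n(1+h)/(C_0\varepsilon)$.*

The averaged controller of Section 3.2, run with step $\varepsilon/C$, meets these constraints for a fixed $\bar\sigma$. The optimal worst-case unloading time is therefore of order exactly $n(1+h)/\varepsilon$ when $n\varepsilon$ is small. An open-loop command is admissible in Theorem 4 for every $h$, so under these constraints it never unloads that system. Some feedback is necessary.

## 4 Discussion and concluding remarks

### 4.1 Comparison with continuous feedback

Theorems 1 and 3 achieve the two aims of Stefanou (2020), namely the suppression of avalanches and the passage to equilibria of lower energy. They do so without continuous monitoring, knowledge of the connectivity, instantaneous actuation or unbounded pressure. They also bound the slip-rate throughout the transient and give finite completion times.

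The notion of stabilization differs. Stefanou states global asymptotic stability of a prescribed point under an unconstrained input. When $\sigma_i\ge0$, the plate is at rest and the damping is dissipative, this is impossible at a loaded point: energy cannot increase, so a nearby state of lower energy cannot return. Arrest in finite time (Proposition 2) and the margin (4) take its place.

The absence of a critical delay is due to sticking. A clamped system does not move, so information about it remains valid while it is being transmitted.

### 4.2 Limitations

The constants grow exponentially with the hydraulic lag $\theta$, and we have not optimized them. For a real fault, the sensor resolution they demand would be far out of reach. The results settle feasibility and scaling within the model only.

Rate-and-state friction, pressure responses that change sign, and hydraulic communication between zones are not covered. Theorem 3 follows a path and bounds the total time, but does not impose a timetable along the path.

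## Appendix A: Constants and basic estimates

We may assume $\mu_-\le1$. Put $\Sigma=\mu_+\bar N$ and $U_0=n\Sigma^2/(2\kappa)$. Define

$$
\bar\tau=1+L(\Sigma/\kappa+1)\ \text{ for spring networks},\qquad \bar\tau=1+\sqrt{2L(U_0+1)}\ \text{ otherwise}.
$$

Then set, in this order,

$$
L_1=\frac{L(\mu_-+\bar\tau)}{\gamma\mu_-^2},\qquad \lambda=\mu_+L_1+L+1,\qquad \delta=\frac{\gamma\mu_-}{4\lambda},\qquad \tau_*=\frac{\mu_-\sigma_0}{2},
$$

$$
S=\mu_+(b+2)e^{\lambda T_3},\qquad G=\frac{(L+1)S}{\gamma\mu_-},\qquad A=2(b+2+L_1S+G),
$$

$$
\bar q=1+\frac{\bar\tau}{\gamma\mu_-},\qquad T_0=\max\{8A\theta,\,4T_3\}.
$$

Note that $L\le L_1$ and $L_1\delta\le\frac14$. We take $\bar\varepsilon$ and $c$ so small that

$$
A\varepsilon\le1,\qquad b\varepsilon\le\sigma_0,\qquad (2LS+1)\varepsilon<\min\{1,\tau_*\},\qquad L_1v_\infty T\le\varepsilon/2. \tag{A1}
$$

All commands lie in $[-a-b\varepsilon,\bar q+1]$. Hence $\sigma_0\le\sigma_i\le\bar N+\bar q+1$. The jumps of the commands are at most $2A\varepsilon$ and at least one time unit apart.

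Define the *threshold* of block $i$ by

$$
\Lambda_i=\frac1{\gamma_i}\Big(\frac{|\tau_i|}{\mu_i}-N_i\Big),\qquad\text{so that}\qquad |\tau_i|-\mu_i\sigma_i=\mu_i\gamma_i(\Lambda_i-p_i).
$$

Condition (4) reads $\Lambda_i\le-a$, and $|\tau|\le\bar\tau$ implies $\Lambda_i\le\bar q-1$. By (1)–(2),

$$
\frac{d}{dt}|v_i|\le\mu_i\gamma_i(\Lambda_i-p_i)+L|v|\qquad\text{a.e. on }\{v_i\ne0\}, \tag{A2}
$$

while this derivative vanishes a.e. on $\{v_i=0\}$.

Let $X(s,t)=\max_i\int_s^t|v_i|$. Then $|\tau(t)-\tau(s)|\le L\,(X(s,t)+v_\infty(t-s))$. Also,

$$
\frac{|\tau_i(t)|}{\mu_i(t)}-\frac{|\tau_i(s)|}{\mu_i(s)}=\frac{|\tau_i(t)|-|\tau_i(s)|}{\mu_i(t)}+|\tau_i(s)|\,\frac{\mu_i(s)-\mu_i(t)}{\mu_i(s)\mu_i(t)} .
$$

With (H2), this gives, whenever $s\le t$ and $|\tau(s)|\le\bar\tau$,

$$
\Lambda_i(t)\le\Lambda_i(s)+L_1\big(X(s,t)+|v_i(s)|+|v_i(t)|+v_\infty(t-s)\big). \tag{A3}
$$

**Lemma 5 (growth).** *Let $v(s)=0$, $|\tau(s)|\le\bar\tau$ and $\eta\ge0$. Suppose that $p_i(t)\ge\Lambda_i(s)+L_1v_\infty(t-s)-\eta$ for all $i$ and almost all $t\in[s,s']$. Then, on this interval,*

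$$
X(s,t)+|v(t)|\le\mu_+\eta\, e^{\lambda(t-s)} .
$$

*In particular, nothing moves if $\eta=0$.*

*Proof.* Let $Y(t)$ be the left-hand side. By (A3), $\Lambda_i-p_i\le\eta+L_1Y$. Integrating (A2) and using $X(s,t)\le\int_s^tY$ gives $Y(t)\le\int_s^t(\mu_+\eta+\lambda Y)$. Since $\lambda\ge1$, Gronwall's inequality concludes. ∎

The memory of the actuator is controlled by the condition

$$
|q_j(t)-\ell_j|\le4A\varepsilon\,\frac{t_k-t}{T}\qquad\text{for all } j \text{ and } t<t_k, \tag{M}
$$

where $\ell_j$ is the level at $t_k$. From now on, $j$ denotes the zone of block $i$.

**Lemma 6 (pressure).** *If (M) holds at $t_k$, then it holds at $t_{k+1}$. Moreover, with time measured from $t_k$:*

*(a) $p_i\ge\ell_j-(b+1)\varepsilon$ on $[0,T/2)$, and $p_i\ge\ell_j-\varepsilon$ there if $j$ is inactive;*

*(b) $p_i\le\ell_j-(b/2-1)\varepsilon$ on $[T_1-1,T_1)$ if $j$ is active;*

*(c) $p_i\ge\ell_j+(1+L_1S+G)\varepsilon$ on $[T_2,T/2)$;*

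*(d) $p_i\ge\ell_j'-2\varepsilon$ on $[T/2,T)$.*

*Proof.* We have $|\ell_j'-\ell_j|\le A\varepsilon$. Furthermore, $|q_j-\ell_j'|$ is at most $2A\varepsilon$ on $[0,T/2)$ and vanishes on $[T/2,T)$. These facts give (M) at $t_{k+1}$.

For $t\ge0$, condition (M) and the inequality $T\ge8A\theta$ give

$$
\int_{(t,\infty)}|q_j(t-s)-\ell_j|\,\pi_i(ds)\le\frac{4A\varepsilon\theta}{T}\le\frac\varepsilon2 . \tag{A4}
$$

This proves (a). By Markov's inequality, $\pi_i([0,2\theta])\ge\frac12$. On the interval in (b), the probe therefore carries at least half of the mass, which proves (b). On the interval in (c), the clamp carries at least half of the mass. Hence $p_i\ge\ell_j+(A/2-b-1)\varepsilon$, which is (c).

For (d), note that $q_j\ge\ell_j'$ on $[T_1,T)$. Earlier times correspond to lags $s>T/4$, whose mass is at most $4\theta/T$. Both $\ell_j$ and the probe value are at least $\ell_j'-2A\varepsilon$. Together with (A4), this gives $p_i\ge\ell_j'-8A\varepsilon\theta/T-\varepsilon/2\ge\ell_j'-2\varepsilon$. ∎

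## Appendix B: Analysis of one cycle

**Lemma 7.** *Suppose that at $t_k$ condition (M) holds and*

$$
v=0,\qquad |\tau|\le\bar\tau-1,\qquad \Lambda_i\le\ell_j\ \text{ for all } i .
$$

*Let $\beta$ be either the bit of the sensor or the value $1$. Then:*

*(i) During the cycle $|v|\le S\varepsilon$ and $|\tau|\le\bar\tau$. Each block travels at most $S\varepsilon$, and $v=0$ on $[t_k+T_3,t_{k+1}]$.*

*(ii) No block reverses direction during the cycle, and $\tau_iv_i\ge\tau_*|v_i|$. If $\tau_i(t_k)\ge0$, then $v_i\ge0$.*

*(iii) $\Lambda_i(t_{k+1})\le\ell_j'-2\varepsilon$ for all $i$.*

*(iv) If $v_\infty=0$ and all commands satisfy $q_j\ge\ell_j'$ after $t_{k+1}$, then no block moves again.*

*Proof.* Measure time from $t_k$.

*Step 1: growth.* By Lemma 6(a) and (A1), Lemma 5 applies on $[0,T_3]$ with $\eta=(b+2)\varepsilon$. Together with (A3), it gives on this interval

$$
X(0,t)+|v(t)|\le S\varepsilon,\qquad \Lambda_i(t)\le\ell_j+(L_1S+\tfrac12)\varepsilon. \tag{B1}
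$$

Consequently $\tau$ varies by at most $(LS+1)\varepsilon<1$ on $[0,T_3]$, and $|\tau|\le\bar\tau$ there. The same bound holds up to time $T$ as long as no further slip occurs.

*Step 2: arrest.* On $[T_2,T_3]$, Lemma 6(c) and (B1) give $\Lambda_i-p_i\le-G\varepsilon$. By (A2),

$$
\frac d{dt}|v_i|\le-(L+1)S\varepsilon+LS\varepsilon=-S\varepsilon\qquad\text{a.e. on }\{v_i\ne0\}.
$$

Since $T_3-T_2=1$, we obtain $v(T_3)=0$. Lemma 6(c) and Lemma 5 with $\eta=0$ then give $v=0$ on $[T_3,T/2]$.

*Step 3: direction.* Suppose that $\tau_i>-\tau_*$ at some time in $[0,T_3]$. Since $\mu_i\sigma_i\ge2\tau_*$, at almost every time in this interval at which $v_i<0$ we have

$$
\dot v_i\ge-\tau_*-(LS+1)\varepsilon-LS\varepsilon+2\tau_*>0 .
$$

As $v_i(0)=0$, it follows that $v_i\ge0$ throughout. Symmetrically, if $\tau_i<\tau_*$ at some time, then $v_i\le0$ throughout. This proves (ii) on $[0,T_3]$. In particular, $X:=X(0,T_3)$ is the largest net displacement of a block.

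*Step 4: the new level is safe.* We claim that

$$
\Lambda_i(T_3)\le\ell_j'-3\varepsilon\qquad\text{for all } i. \tag{B2}
$$

This is clear if $\ell_j'=\bar q$, because $\Lambda_i\le\bar q-1$. If $\beta=1$, it follows from (B1).

Let $\beta=0$. Then $X\le\delta\varepsilon$, so $L_1X\le\varepsilon/4$. By (A3), $\Lambda_i(T_3)\le\ell_j+\varepsilon$, which proves (B2) for the inactive zones.

For the active zone, suppose that some block has $\Lambda_i(T_3)>\ell_j-(4m+3)\varepsilon$. Since $\ell_j\ge-a$ and $(4m+3)\varepsilon\le\sigma_0$, this implies $|\tau_i(T_3)|\ge2\tau_*$. Hence $\tau_i$ has constant sign on $[0,T_3]$. We take it positive, the other case being symmetric, so that $v_i\ge0$.

For $s\in[T_1-1,T_1)$, apply (A3) between $s$ and $T_3$:

$$
\Lambda_i(s)\ge\ell_j-(4m+4)\varepsilon-L_1v_i(s).
$$

Lemma 6(b) gives $p_i(s)\le\ell_j-(4m+5)\varepsilon$. Using $F_i\le\mu_i\sigma_i$, we obtain on this unit interval

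$$
\dot v_i\ge\gamma\mu_-\varepsilon-\mu_+L_1v_i-(Dv)_i .
$$

Now $\int v_i\le X$ and $\int|(Dv)_i|\le LX$. One integration therefore gives

$$
v_i(s)\ge\gamma\mu_-\varepsilon\,(s-T_1+1)-(\lambda-1)X .
$$

A second integration gives $\lambda X\ge\gamma\mu_-\varepsilon/2$, that is, $X\ge2\delta\varepsilon$. This contradiction proves (B2).

*Step 5: waiting.* By (B2), (A1) and Lemma 6(d), Lemma 5 with $\eta=0$ applies on all of $[T_3,T]$. This completes (i) and (ii). Statement (iii) follows from (B2) and (A3).

Under the hypothesis of (iv), estimate (A4) at $t_{k+1}$ gives $p_i\ge\ell_j'-\varepsilon/2$ at all later times. By (iii), Lemma 5 applies once more with $\eta=0$. ∎

## Appendix C: Robust stabilization and unloading

### Proof of Theorem 1

We first record two estimates that hold over any succession of cycles to which Lemma 7 applies. By Lemma 7(ii),

$$
\dot U=\tau^T(v_\infty\mathbf 1-v)\le n\bar\tau v_\infty-\tau_*\sum_i|v_i|. \tag{C1}
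$$

For a spring network there is also a maximum principle. If $w_i=|w|>0$, then $\tau_i\ge\kappa w_i>0$, and hence $v_i\ge0$. If $w_i=-|w|<0$, then $\tau_i\le\kappa w_i<0$, and hence $v_i\le0$. Therefore

$$
\kappa|w|\le|\tau|\le L|w|,\qquad \frac d{dt}|w|\le v_\infty\ \text{ a.e.} \tag{C2}
$$

Put

$$
\chi=\frac{\tau_*\delta}{A+4},\qquad M=\Big\lceil\frac{U_0+n\bar\tau+\chi a}{\chi\varepsilon}\Big\rceil\le\frac{Cn}{\varepsilon}.
$$

Decrease $c$ so that $v_\infty MT\le1$ for spring networks, and $v_\infty MT\le1/(n\bar\tau)$ otherwise.

Call $t_k$ a *starting time* if (M) holds, $v=0$ and $\Lambda_i\le\ell\le0$ for all $i$. The time $t_0=0$ is one. At a starting time $|\tau|\le\Sigma$, and hence $U=\frac12\tau^TK^{-1}\tau\le U_0$.

Lemma 7 applies to each of the $M$ cycles that follow a starting time. Indeed, by induction, only the bound on $\tau$ needs checking. For spring networks, (C2) gives $|\tau|\le L(\Sigma/\kappa+1)=\bar\tau-1$. Otherwise, (C1) gives $U\le U_0+1$, and so $\tau_i^2\le2K_{ii}U\le(\bar\tau-1)^2$.

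Suppose that none of these $M$ cycles ends with level $-a$, and let $M_1$ of them have $\beta=1$. Each of the others lowers the level by exactly $4\varepsilon$. Thus

$$
-a\le A\varepsilon M_1-4\varepsilon(M-M_1),\qquad\text{that is,}\qquad (A+4)\varepsilon M_1\ge4\varepsilon M-a .
$$

In a cycle with $\beta=1$ the total slip is at least $\delta\varepsilon/2$. By (C1), the final energy satisfies

$$
0\le U\le U_0+n\bar\tau-\tfrac12\tau_*\delta\varepsilon M_1\le U_0+n\bar\tau+\tfrac12\chi a-2\chi\varepsilon M<0 ,
$$

which is absurd.

The level therefore reaches $-a$ within $M$ cycles. By Lemma 7(iii), the system is then locked, and this moment is again a starting time. By induction, Lemma 7 applies to every cycle. Together with the bounds on the commands in Appendix A, this proves (a). It also proves (b), because $u(t)-v_\infty t\mathbf 1=w(0)-w(t)$ and $w=K^{-1}\tau$ is bounded. For spring networks, (C2) makes that bound independent of $n$.

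For (c), use (C1) and Lemma 7(iv). The system remains locked because, by (A3), thresholds do not increase at rest when $v_\infty=0$. ∎

### Proof of Proposition 2

Since $\sigma_i\ge0$, the total energy does not increase. Hence $|v|\le\sqrt{2E_0}$ and $|\tau|\le\sqrt{2LE_0}$. Choose $Q$ such that

$$
\tfrac12\gamma\mu_-Q\ge\sqrt{2LE_0}+L\sqrt{2E_0}+1 .
$$

Once $q$ has been equal to $Q$ for a time $2\theta$, Markov's inequality gives $\sigma_i\ge\gamma Q/2$. Then $\frac d{dt}|v_i|\le-1$ a.e. on $\{v_i\ne0\}$, so all blocks stop within a further time $\sqrt{2E_0}$ and stay at rest.

Now replace $N_i$, $a$, $q$ by $N_i+\gamma_iQ$, $a+Q$, $q-Q$. This preserves (H3), with $\bar N+Q$ in place of $\bar N$, and leaves (4) unchanged. The proof of Theorem 1 uses the past of the command only through its range and through (M). The shifted past commands lie in $[-Q,0]$, which is within the permitted range. Condition (M) holds once the command has been constant for a time $QT/(4A\varepsilon)$. ∎

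## Appendix D: Robust tracking

We prove Theorem 3.

**The supervisor.** First raise all commands and levels to $A\varepsilon$ and hold them for a time $T$. By Lemma 5 nothing moves, and (M) holds at the end. The cycles start at this moment.

Choose successive points $0=r^0\le r^1\le\dots\le r^P=r(1)$ on the path, with $|r^\nu-r^{\nu-1}|\le\varepsilon$ and $P\le1+mR/\varepsilon$. For $\nu=1,\dots,P$, and within each $\nu$ for $j=1,\dots,m$, proceed as follows.

- If $z_j\ge r_j^\nu$, do nothing.
- Otherwise make well $j$ active, and run cycles until a reading shows $z_j\ge r_j^\nu$. In that last cycle impose $\beta=1$.

Stop when the list is exhausted, or when the active level reaches $-a$. Then hold the levels.

**All motion is forward.** By (C2), $|\tau|\le L\Sigma/\kappa\le\bar\tau-1$, so Lemma 7 applies to every cycle. Suppose that $\tau(t_k)\ge0$. Then $v\ge0$ during the cycle. Whenever $\tau_i<\tau_*$ we have $v_i=0$, and hence

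$$
\dot\tau_i=-\sum_{l\ne i}K_{il}v_l\ge0 .
$$

So $\tau(t_{k+1})\ge0$, and by induction $v\ge0$ at all times.

**Only the active zone moves.** Call zone $j$ *guarded* at $t_k$ if $\Lambda_i\le\ell_j-A\varepsilon/2$ for all its blocks.

In a guarded inactive zone, (A3), (B1) and Lemma 6(a) give $\Lambda_i-p_i\le-G\varepsilon$ on $[t_k,t_k+T_3]$. As in Step 2 of Lemma 7, $|v_i|$ decreases whenever it is nonzero. Such a zone therefore does not move.

Initially all zones are guarded. After a cycle with $\beta=1$ all zones are guarded, because $\Lambda_i\le\ell_j+L_1S\varepsilon$, $L_1S\le A/2$ and $\Lambda_i\le\bar q-1$. In a cycle with $\beta=0$, thresholds rise by at most $\varepsilon/4$, while inactive levels rise by $4\varepsilon$ or reach $\bar q$. So guarded inactive zones remain guarded. The active well changes only after a cycle with $\beta=1$. Hence the inactive zones are always guarded.

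**Accuracy.** A zone moves only in cycles that begin with $z_j<r_j^\nu$, and then by at most $S\varepsilon$. Throughout stage $\nu$ we thus have

$$
r^{\nu-1}\le z\le r^\nu+S\varepsilon\mathbf 1 .
$$

So $z$ stays within $(S+1)\varepsilon$ of the path. If the list is exhausted, (i) holds. If the active level reaches $-a$, Lemma 7(iii) gives (ii). In both cases the rest is permanent, by Lemma 7(iv).

**Duration.** The total slip is at most $n(R+S\varepsilon)$. The sensor therefore returns $1$ in at most $2n(R+S\varepsilon)/(\delta\varepsilon)$ cycles, and the value $1$ is imposed in at most $mP$ more. Each of these cycles raises $\sum_j\ell_j$ by at most $mA\varepsilon$.

Every other cycle, except possibly the last, lowers this sum by at least $4m\varepsilon-4(m-1)\varepsilon=4\varepsilon$. The sum starts at $mA\varepsilon$ and is never below $-ma$. Hence there are at most $Cn(1+R)/\varepsilon$ cycles.

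**Exact regulation.** Let $m=n$ and assume (6). By compactness, for small $\varepsilon$ the strict inequality in (6) persists within distance $(2S+1)\varepsilon$ of the path. No block in that neighborhood can be locked, which excludes (ii).

Put $\rho=r(1)$. In the first run, follow the path $\min\{r(s),(\rho-S\varepsilon\mathbf 1)^+\}$. In each later run, with step $\varepsilon'=\varepsilon/2,\varepsilon/4,\dots$, follow the segment from the current position $u$ to $\max\{u,\rho-S\varepsilon'\mathbf 1\}$. Here minima and maxima are componentwise.

Between two runs, hold the levels for at least a time $T$, and until (M) is valid for the smaller step. This takes a finite time, because the commands are bounded. Nothing moves during the hold, and all zones remain guarded. The next run can therefore start without the initial raise.

In a run with step $\varepsilon'$, a block moves only in cycles that begin with $u_i<\rho_i-S\varepsilon'$. It therefore never passes $\rho_i$. All states remain in the neighborhood above, so every run ends, with

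$$
\rho-S\varepsilon'\mathbf 1\le u\le\rho .
$$

Since $u$ is nondecreasing and $|v|\le S\varepsilon'$ during that run, we conclude that $u\to\rho$ and $v\to0$. ∎

## Appendix E: Lower bound on the unloading time

We prove Theorem 4. The argument modifies the unknown law at points that have not yet been observed, a device familiar from the study of the limits of feedback (Xie & Guo, 2000).

*Step 1: slow motion stays close to the threshold.* For any member of the family, let $o_i=\tau_i-\mu_i\sigma$. The function $\mu_i$ takes values in $[\frac12,3]$ and is $2$-Lipschitz. Hence $o_i$ is $(4+2\bar\sigma)\varepsilon$-Lipschitz in time. We claim that

$$
o_i(t)\le C_0\varepsilon\ \text{ always},\qquad o_i(t)\ge-C_0\varepsilon\ \text{ if } v_i(t)>0. \tag{E1}
$$

If the first inequality failed, then $\dot v_i\ge o_i-v_i>2\varepsilon$ on $[t,t+1]$. This contradicts $|v_i|\le\varepsilon$.

If the second failed, then $\dot v_i<-3\varepsilon$ wherever $v_i>0$ in $[(t-1)^+,t]$. So $v_i$ would be positive on this whole interval. This contradicts $v_i(0)=0$ if $t\le1$, and $v_i(t-1)\le\varepsilon$ if $t>1$.

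By (E1), forward motion requires $\tau_i\ge\frac12-C_0\varepsilon>0$. Hence $\tau_i$ stays positive. It follows that $\dot v_i>0$ wherever $v_i<0$, and so $v_i\ge0$ at all times.

*Step 2: the blocks pass one at a time.* Call the member with all $x_i=\infty$ *nominal*, and suppose that it becomes locked at some time. For this member put $\phi_i(y)=(12-y)/\mu_i(y)$. Since now $\mu_i\ge1$, (E1) gives

$$
\phi_j(u_j)\le\sigma+C_0\varepsilon\le\phi_i(u_i)+2C_0\varepsilon\qquad\text{for all } j, \text{ whenever } v_i>0. \tag{E2}
$$

We have $\phi_j(0)=4+j/n$, and $\phi_j\ge\phi_j(0)$ on $[0,7]$. On $[0,1]$ this inequality reduces to $11\alpha_j\ge1$, and on $[1,7]$ it follows from $\phi_j(y)=12-y\ge5$.

Locking means $\phi_i(u_i)\le3$, and so requires $u_i\ge9$ for all $i$. Before that, each block passes through the time interval

$$
I_i=\{t:1\le u_i(t)\le6\}.
$$

Let $i<j$. There are times at which $v_i>0$ and $u_i$ is arbitrarily small. Since $2C_0\varepsilon<1/n$, (E2) gives $\phi_j(u_j)<\phi_j(0)$ at such a time, and hence $u_j>7$. Thus $I_j$ ends before $I_i$ begins. The $n$ intervals are disjoint.

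*Step 3: little slip is possible within one delay.* Let $h>0$, and let $s<t\le s+h$ be times in $I_i$. We show that the nominal motion satisfies

$$
u_i(t)-u_i(s)\le2C_0\varepsilon. \tag{E3}
$$

By continuity, it suffices to treat times $t$ with $v_i(t)>0$.

For a given signal $\sigma$, the motion of a block is unique and depends continuously on $x_i$. Indeed, for two solutions, monotonicity of $\mathrm{Sgn}$ gives

$$
(v_i-v_i')(F_i-F_i')\ge-\bar\sigma\,|v_i-v_i'|\,\big(2|u_i-u_i'|+|x_i-x_i'|\big),
$$

and Gronwall's inequality applies. Proceeding in steps of length $h$, the closed-loop motion is unique as well.

For $x\in[u_i(s),u_i(t)]$, consider the member with $x_i=x$ and all other parameters infinite. Its closed-loop motion coincides with the nominal one for as long as the nominal slip satisfies $u_i\le x$, and hence at least until time $s$. It therefore receives the nominal signal $\sigma$ on $[0,t]$.

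Write $x+d(x)$ for the position of its block $i$ at time $t$. The function $d$ is continuous and nonnegative, and it vanishes at $x=u_i(t)$. If $d(x)\le\frac12$, the value of $o_i$ for this member at time $t$ is

$$
12-x-d-(1-d)\sigma(t)=o_i^{\rm nom}(t)+\big(u_i(t)-x\big)+\big(\sigma(t)-1\big)d .
$$

By (E2), $\sigma(t)\ge6-C_0\varepsilon\ge2$. Apply the upper bound of (E1) to this member, and the lower bound to the nominal one. This yields

$$
\big(u_i(t)-x\big)+d(x)\le2C_0\varepsilon<\tfrac12 .
$$

So $d$ never takes the value $\frac12$. By continuity, $d<\frac12$ on the whole interval. The last inequality then holds at $x=u_i(s)$, which proves (E3).

*Step 4: conclusion.* Block $i$ slips by $5$ during $I_i$. Write $\Delta_i$ for the length of $I_i$. The bound on the slip-rate gives $\Delta_i\ge5/\varepsilon$. For $h>0$, (E3) gives $5\le2C_0\varepsilon(\Delta_i/h+1)$, and hence $\Delta_i\ge2h/(C_0\varepsilon)$. In all cases

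$$
\Delta_i\ge\frac{1+h}{C_0\varepsilon}.
$$

Summing over the $n$ disjoint intervals proves the theorem. ∎
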